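\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Uncovering hidden solutions in random 3-SAT: How precisely must
the local field vanish?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The 3-SAT generator of Barthel \textit{et al.} hides a solution by
cancelling the average local field that points to it. We ask how precise
this cancellation must be, and how far it protects. Let $\alpha$ be the
clause density, $h$ the mean truth value of a literal, $\rho$ the
correlation of two literals in a clause, and
$\Gamma=6\alpha(|h|+\rho^2)$. Fix $\delta>0$ and take $\alpha$ to be a
large constant. If $\Gamma\ge1+\delta$, and a clause has a single true
literal with probability at least $3/7$, a polynomial-time algorithm
satisfies every clause. If $\Gamma\le1-\delta$, every local algorithm
violates nearly one clause in eight. At zero field no margin $\delta$ is
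needed, provided that $\alpha\ge40$ or that a clause has three true
literals with probability at least $1/6$. A solution is then found in
polynomial time whenever $\Gamma>1$, while for $\Gamma<1$ polynomials of
degree up to a constant times the number of variables cannot strongly
separate the formula from a random one.
\end{abstract}

\maketitle

A benchmark for a search algorithm, like a one-way function, is a problem
whose answer is known to its author and hard to find for everybody else.
Random satisfiability problems with a planted solution are among the
simplest candidates. Their use requires knowing for which parameters the
solution really stays hidden.

Barthel \textit{et al.}~\cite{BHLRWZ} observed that the naive way of
planting creates a local field which guides a solver to the solution.
They tuned the clause probabilities so that this field vanishes on
average, and proposed the resulting 3-SAT formulae as hard instances at
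all clause densities above $4.25$. In this Letter we ask how much field
their construction tolerates. At large density we find a sharp answer,
which ties the tolerance to the pair couplings. For zero field, and the
generators that they expected to be hardest, we find the exact density at
which our algorithm starts to produce solutions, together with a matching
bound for low-degree polynomials.

The mechanism is a runaway. The field leaks a little information on the
hidden solution. The pair couplings multiply this information by a
constant, and the three-spin couplings square it. Either the process
stalls at once, or it continues until almost all of the solution is
known. In the second case the remaining errors can be removed exactly.

One application concerns passwords, which Ref.~\cite{BHLRWZ} suggests
encoding as hidden solutions. Independent formulae with the same hidden
solution add up to one formula of higher density. Our threshold thus
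limits the reuse of a password: with zero field, density $4.25$ and the
parameter $p_0=0.2$ defined below, nine encodings suffice to compute an
assignment accepted by all of them.

We use $N$ variables with values $\pm1$, where $+1$ means TRUE, and a
uniformly random hidden assignment $x$. The number of clauses is Poisson
with mean $\alpha N$. Each clause picks three distinct variables
$i_1,i_2,i_3$ uniformly~\cite{note1}, and a pattern $s\in\{\pm1\}^3$ of
truth values for its literals. The signs of the literals are
$J_a=s_ax_{i_a}$. Each pattern with $0$, $1$ or $2$ false entries has
probability $p_0$, $p_1$ or $p_2$, where $p_0+3p_1+3p_2=1$. Equivalently,
$s$ has probability $(1+w(s))/8$, with
\begin{equation}
w=h\sum_a s_a+\rho\sum_{a<b}s_as_b+\theta s_1s_2s_3 .
\end{equation}
Here $h=p_0+p_1-p_2$, $\rho=p_0-p_1-p_2$ and $\theta=1-3h+3\rho$ all lie
in $[-1,1]$. The average local field of Ref.~\cite{BHLRWZ} is
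$\overline H=3\alpha h/8$. On the zero-field line one has
$0\le p_0\le1/4$ and
\begin{equation}
\theta=4p_0,\quad \rho=-\frac{1-\theta}{3},\quad p_2=\frac{1+2p_0}{6}.
\label{eq:line}
\end{equation}
All parameters are fixed as $N\to\infty$ and are known to the algorithms.
We write whp for ``with probability tending to one''.

Several facts about these formulae are known. Flaxman~\cite{Fl}, building
on Alon and Kahale~\cite{AK}, finds solutions of such planted formulae
above a sufficiently large constant density; see also Ref.~\cite{FMV}.
General planting distributions with a nonzero field or pair correlation
are solved with $O(N\log N)$ clauses~\cite{FPV}. At zero field, the
cavity method predicts an easy phase beyond the linear (Kesten--Stigum)
instability of belief propagation~\cite{KMZ,RSZ}. Beyond that
instability, Liu, Mohanty and Raghavendra~\cite{LMR} rigorously obtain a
vector that correlates with $x$ better than a random guess. To our
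knowledge, no earlier algorithm provably reaches an actual solution at
the instability, and the tolerance to a field has not been determined.

Our results are governed by the single parameter
\begin{equation}
\Gamma=6\alpha(|h|+\rho^2)=16\,|\overline H|+6\alpha\rho^2 .
\end{equation}
We call an algorithm \emph{local} if it sets each variable as a function
of its neighborhood of some fixed radius, including signs and independent
random labels.

\smallskip\noindent
(I) \emph{For every $\delta\in(0,1]$ there is $\alpha_0(\delta)$ such
that the following holds for $\alpha\ge\alpha_0(\delta)$.}\\
(a) \emph{If $\Gamma\ge1+\delta$ and $p_2\ge1/7$, a polynomial-time
algorithm finds a satisfying assignment whp.}\\
(b) \emph{If $\Gamma\le1-\delta$, every local algorithm whp violates a
fraction at least $1/8-O(\alpha^{-1/2})$ of the clauses. This remains
true if each $x_i$ is revealed to it with probability
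$\delta^2/(48\alpha)$.}

\smallskip\noindent
(II) \emph{Let $h=0$, so that $\Gamma=2\alpha(1-4p_0)^2/3$.}\\
(a) \emph{If $\Gamma>1$, and either $p_0\ge1/6$ or $\alpha\ge40$, a
polynomial-time algorithm finds a satisfying assignment whp.}\\
(b) \emph{If $\Gamma<1$, there are constants $c,C>0$ such that every
polynomial $f$ of degree at most $cN$ in the clause multiplicities obeys
$|\E f|\le C(\E_0f^2)^{1/2}$. Here $\E_0$ refers to random 3-SAT of the
same density.}

\smallskip
The condition $p_2\ge1/7$ covers every generator studied in
Ref.~\cite{BHLRWZ}. By (I), an average field of any fixed size above
$1/16$ exposes the solution at large density. This is so although the
random part of the local field grows like $\sqrt\alpha$. By (II)(b), no
such polynomial has a difference of means that diverges in units of its
standard deviation in random 3-SAT.

Both algorithms first approximate $x$ and then use the following
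completion step, which we prove after them.

\smallskip\noindent
(III) \emph{Suppose that $p_2\ge1/7$ and $\lambda:=3\alpha p_2\ge9$, and
put $\epsilon_c=1/(21\alpha^2)$. Whp, a polynomial-time procedure turns
every assignment that differs from $x$ in at most $\epsilon_cN$ places
into a solution.}

\smallskip
Let us begin with the flow of information on a tree. The neighborhood of
a variable converges to a tree in which each variable has a Poisson
number, of mean $3\alpha$, of further clauses. The neighborhoods of two
fixed variables are asymptotically independent. By Chebyshev's
inequality, the average over all variables of a bounded local function
therefore converges in probability to its mean on the tree.

Suppose that we see the signs of this tree to depth $t$. We may also see
independent symmetric hints on the values at depth $t$. Let $m_t$ be the
posterior mean of the root value $x_1$, as computed by belief
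propagation. Put $q_t=\E m_t^2$, and let $\epsilon_t$ be the error
probability of the best guess for $x_1$.

Consider a clause at the root with signs $J_1,J_2,J_3$. Let $\mu_a$, for
$a=2,3$, be $J_a$ times the posterior mean supplied by the depth-$t$
subtree of variable $a$. As reference measure, take uniform signs and
independent subtrees. Then $\mu_2,\mu_3$ are independent and symmetric,
with variance $q_t$. Summing $1+w$ over the two hidden values shows that,
given $x_1$, the observed branches form a Poisson process of intensity
$3\alpha(A+x_1J_1B)$, where
\begin{align}
A&=1+h(\mu_2+\mu_3)+\rho\mu_2\mu_3,\nonumber\\
B&=h+\rho(\mu_2+\mu_3)+\theta\mu_2\mu_3 .
\end{align}
Note that $|B|\le A$. With $\Lambda=3\alpha\E[B^2/A]$ computed in the
reference measure, and $0/0=0$, we claim that
\begin{equation}
\frac{\Lambda}{1+\Lambda}\le q_{t+1}\le\Lambda,\qquad
\epsilon_{t+1}\le\tfrac12e^{-\Lambda/2}.
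\label{eq:flow}
\end{equation}

For the first inequality, let $Z$ be the sum of $J_1B/A$ over the
branches. Given $x_1$, it has mean $x_1\Lambda$ and variance $\Lambda$.
Hence $q_{t+1}\ge(\E x_1Z)^2/\E Z^2=\Lambda/(1+\Lambda)$.

For the second, we use the subadditivity of Ref.~\cite{EKPS}. Two
conditionally independent observations with symmetric posterior means
$m,m'$ combine to a second moment
\[
\E\frac{(m+m')^2}{1+mm'}
=\E\frac{m^2+m'^2-2m^2m'^2}{1-m^2m'^2}\le\E m^2+\E m'^2,
\]
where $m,m'$ are drawn independently. Each branch contributes
$\E[B^2/A]$, and there are $3\alpha$ branches on average.

For the third, the error probability is at most half the Bhattacharyya
coefficient of the two Poisson processes. That coefficient is
$\exp(-3\alpha\E[A-\sqrt{A^2-B^2}])\le e^{-\Lambda/2}$.

To estimate $\Lambda$, put $b=2|h|+|\rho|$ and
\begin{equation}
G(q)=3\alpha(h^2+2\rho^2q+\theta^2q^2).
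\end{equation}
We have $3\alpha\E B^2=G(q_t)$ and $|A-1|\le b$. Thus
\begin{equation}
\frac{G(q_t)}{1+b}\le\Lambda\le\frac{G(q_t)}{1-b},
\label{eq:G}
\end{equation}
the upper bound requiring $b<1$. At zero field we can do better. There
$\rho\le0$, so $\E[AB^2]=\E B^2+2\rho^3q_t^2\le\E B^2$. The
Cauchy--Schwarz inequality $(\E B^2)^2\le\E[B^2/A]\,\E[AB^2]$ gives
\begin{equation}
\Lambda\ge G(q_t)\qquad(h=0).
\label{eq:G0}
\end{equation}
The origin of $\Gamma$ is now visible. For $\theta=1$, the map
$q\mapsto G(q)$ has a positive fixed point attracting $q=0$ when
$h\ne0$ and $\Gamma\le1$, and it has none when $\Gamma>1$.

We first prove (I)(b). Here $|h|\le1/(6\alpha)$ and
$b=O(\alpha^{-1/2})$. Let $r=\delta^2/(48\alpha)$ be the fraction of
revealed values, and put $q^*=|h|+\delta/(12\alpha)\le1/(6\alpha)$. Since
$|h|\le q^*$,
\[
G(q^*)\le q^*(6\alpha\rho^2+6\alpha q^*)\le(1-\delta/2)\,q^* .
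\]
We have $q_0=r\le\delta q^*/4$, and subadditivity gives
$q_{t+1}\le r+G(q_t)/(1-b)$. For large $\alpha$, induction yields
$q_t\le q^*$ for all $t$. The overlap $m=N^{-1}\sum_ix_iy_i$ of the
output $y$ of a local algorithm therefore satisfies
$|m|\le(6\alpha)^{-1/2}+o(1)$ whp.

A fixed assignment of overlap $m$ violates a Poisson number of clauses,
with mean
\[
\tfrac18\alpha N\,[\,1-3hm+3\rho m^2-\theta m^3+o(1)\,].
\]
This number falls more than $\sqrt{2\alpha}\,N$ below its mean with
probability at most $e^{-N}$. A union bound over the $2^N$ assignments
proves (I)(b).

Next we prove (I)(a) for $h\ne0$. The case $h=0$ will follow from
(II)(a). No hints are used, so $q_0=0$. Write $L(q)=G(q)/(1+b)$, which is
increasing. We claim that
\begin{equation}
(1-q)L(q)>q\qquad(0\le q\le1/2).
\label{eq:escape}
\end{equation}
This is clear at $q=0$. If both $b$ and $q>0$ are at most $\delta/20$, we
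use $h^2+\theta^2q^2\ge2|h\theta|q$ and $\theta\ge1-3b$ to get
\[
\frac{(1-q)L(q)}{q}\ge\Gamma\,\frac{(1-q)(1-3b)}{1+b}
\ge(1+\delta)\Bigl(1-\frac\delta4\Bigr)>1 .
\]
If $b>\delta/20$, then $h^2+2\rho^2q\ge qb^2/5$. If
$b\le\delta/20<q$, then $\theta^2q^2\ge q\delta/30$. As $1+b\le4$, both
cases give $L(q)\ge\alpha\delta^2q/3000$, and (\ref{eq:escape}) follows
for large $\alpha$.

By (\ref{eq:escape}), the iterates of $q\mapsto L(q)/(1+L(q))$ pass $1/2$
after finitely many steps. By (\ref{eq:flow}) and (\ref{eq:G}), so does
$q_t$. One step later the error probability is at most
$\frac12\exp(-\alpha\delta^2/12000)$, which is below $\epsilon_c$ for
large $\alpha$. A fixed number of rounds of belief propagation, followed
by (III), thus finds a solution whp.

At zero field, $q=0$ is a fixed point. We show first that any positive
$q_0$ escapes under the assumptions of (II)(a). By (\ref{eq:line}),
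$G(q)=\Gamma q+3\alpha\theta^2q^2$. The function $(1-q)G(q)/q$ is
concave, and it tends to $\Gamma>1$ as $q\to0$. We check that it also
exceeds one at $q=0.94$. There are two cases:\\
(\textit{i}) If $p_0\ge1/6$, then $\theta\ge2/3$, and $\Gamma>1$ forces
$\alpha>13.5$. Hence $3\alpha\theta^2>18$, and the value at $0.94$ is at
least $0.06\times17.92>1$. Moreover $G(0.94)\ge1.17\alpha$.\\
(\textit{ii}) If $\alpha\ge40$, minimizing over $\theta$ gives
$G(q)\ge6\alpha q^2/(9q+2)$. Hence $G(0.94)\ge\alpha/2$, and the value at
$0.94$ is at least $1.2$.

In both cases, (\ref{eq:flow}) and (\ref{eq:G0}) show that for every
$q_0>0$ there is a depth $R$ with
\begin{equation}
\epsilon_R\le\epsilon^*:=\tfrac12e^{-G(0.94)/2}<\epsilon_c .
\label{eq:eps}
\end{equation}
For the last inequality it suffices to test the two lower bounds on
$G(0.94)$ at the smallest $\alpha$. It reads
$1.9\times10^{-4}<2.6\times10^{-4}$ in case (\textit{i}), and
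$2.3\times10^{-5}<2.9\times10^{-5}$ in case (\textit{ii}). Also
$p_2\ge1/6$ and $\lambda=\alpha(1+2p_0)/2\ge9$, so (III) applies.

It remains to produce hints. We use sums over self-avoiding paths, as was
done for community detection in Refs.~\cite{Ma,HS}. Consider a zero-field
formula on $N$ variables. Let $\nu$ be the mean number of clauses on a
given set of three variables, and assume $\nu\rho^2N^2\ge\kappa>1$. For
the full formula $\nu=6\alpha/[(N-1)(N-2)]$, so this holds for any
$\kappa\in(1,\Gamma]$.

Put $\ell=\lceil2\ln N/\ln\kappa\rceil$. A \emph{path} is a sequence
$\pi=(v_0,k_1,v_1,\dots,k_\ell,v_\ell)$ of distinct variables. Its $j$th
\emph{triple} is $\{v_{j-1},k_j,v_j\}$. Let $X_j$ be the sum, over the
clauses on this triple, of the product of the signs of $v_{j-1}$ and
$v_j$. The weight of the path is $W_\pi=\prod_j[X_j/(\nu\rho)]$. Let
$P_{uv}$ be the average weight of the paths from $u$ to $v$, and
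$P_{uu}=0$. Only paths that are present in the formula contribute. Their
expected number, including shorter ones, is $N^{O(1)}$, so the symmetric
matrix $P$ can be computed in polynomial time whp. We claim that
\begin{equation}
x^{T}Px\ge\frac{N^2}2\ \ \text{whp},\qquad \E P_{uv}^2\le C_0,
\label{eq:P}
\end{equation}
with $C_0$ depending only on $\kappa$.

By gauge invariance we may take $x\equiv1$. Then $\E W_\pi=1$. Different
triples are independent, so $\E W_\pi W_{\pi'}=\prod(1+c_\tau)$, with one
factor for each common triple $\tau$. Here $c_\tau=1/(\nu\rho^2)$ if the
paths give $\tau$ the same middle variable, and $c_\tau=1/(\nu\rho)$
otherwise. In either case $|c_\tau|\le N^2/\kappa$. Therefore
\begin{equation}
|\E W_\pi W_{\pi'}-1|\le\sum_{\mathcal T}(N^2/\kappa)^{|\mathcal T|},
\label{eq:runs}
\end{equation}
where $\mathcal T$ runs over the nonempty sets of common triples.

Fix $\pi$, and split $\mathcal T$ into maximal runs of consecutive
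triples. A run of length $j$ has $2j+1$ variables, and different runs are
disjoint. Its triples must be consecutive in $\pi'$ as well. Its
variables can thus be placed in $\pi'$ in at most $8\ell$ ways: we choose
a position, a direction, and the middle variables of its two end triples.
For a uniform $\pi'$, any placement of $n$ variables has probability
$(1+o(1))N^{-n}$. All choices of one run contribute in total
$\sum_j8\ell^2\kappa^{-j}/N=o(1)$, and the contributions of several runs
multiply. The average of (\ref{eq:runs}) over $\pi'$ is therefore $o(1)$.
Chebyshev's inequality gives the first part of (\ref{eq:P}).

Now let $\pi'$ be uniform among the paths with the same ends as $\pi$. A
run containing exactly one end has at most two placements and $2j$ free
variables. It contributes at most $2\kappa^{-j}$. The run containing both
ends contributes $N\kappa^{-\ell}=o(1)$, and the other runs are as
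before. Hence $\E P_{uv}^2\le[1+2/(\kappa-1)]^2+o(1)$, which completes
the proof of (\ref{eq:P}).

Fix a small $\eta>0$ and put $K=C_0/\eta$. With probability at least
$1-\eta$ we have $\sum P_{uv}^2\le KN^2$. Then at most $16K$ eigenvalues
of $P$ have modulus at least $N/4$, and none has modulus above
$\sqrt K N$. The other eigenvalues contribute at most $N^2/4$ to
$x^TPx$. By (\ref{eq:P}), one of the $16K$ leading eigenvectors $\phi$,
normalized by $\sum\phi_i^2=N$ and taken with the right sign, satisfies
\[
N^{-1}\sum_ix_i\phi_i\ge a:=1/(8K^{3/4}).
\]
Truncating its entries at $\pm2/a$ changes this overlap by at most $a/2$.
Multiplying by $a/2$ then gives a vector in $[-1,1]^N$ with overlap at
least $a_1=a^2/4$. We multiply it further by each point of a grid of mesh
$\zeta$ in $[0,1]$. The result is a list of vectors whose length does not
depend on $N$. With probability $1-\eta-o(1)$, it contains a \emph{good}
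vector, whose overlap is within $\zeta$ of $a_1$.

The hints must be independent of the tree on which they are used. We
achieve this with a cavity, following an idea of Mossel, Neeman and
Sly~\cite{MNS}. Put $\kappa=(1+\Gamma)/2$. Given $\eta$, take $a_1$ as
above, and choose $R$ in (\ref{eq:eps}) for $q_0=a_1^2$. Then choose
$\zeta$ small, and split the variables into a large constant number $Q$
of nearly equal classes.

For a class $V$, let $I$ be the set of variables at distance less than
$R$ from $V$. Delete $I$ and all clauses that meet it. The set $I$ is
determined by the deleted clauses. Given these clauses and $x$, the
remaining formula therefore comes from the same generator, with the same
$\nu$, on $N-|I|$ variables. Since
$\E|I|\le|V|\sum_{t<R}(6\alpha)^t$, the condition
$\nu\rho^2(N-|I|)^2\ge\kappa$ holds with probability at least $1-\eta$
when $Q$ is large. Compute the list for this formula. For each vector $g$
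in it, give every variable $i\notin I$ an independent hint $\pm1$ with
mean $g_i$. Run belief propagation to depth $R$ around each variable of
$V$, treating the hints as having correlation $a_1$ with $x$. This gives
a bounded list of candidate assignments for $V$.

To analyze it, select a good vector as a function of $x$, $I$ and the
remaining formula. Given these data, the variables and truth patterns of
the deleted clauses have a law invariant under permutations of the
variables outside $I$. Consider two fixed variables of $V$. Except with
probability $O_R(1/Q)+o(1)$, their depth-$R$ neighborhoods are disjoint
trees which avoid the neighborhoods of all other members of $V$. Their
depth-$R$ variables then form a uniform sample from outside $I$. The
hints on these variables are correct asymptotically independently, each
with probability within $\zeta$ of $(1+a_1)/2$.

For small $\zeta$ and large $Q$, the two error indicators are thus within
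total variation distance $O(\eta)$ of independent indicators of mean
$\epsilon_R$. The fraction of errors in $V$ differs from $\epsilon_R$ by
$O(\sqrt\eta)$ in expectation. Average over the classes, and use
(\ref{eq:eps}) and Markov's inequality. With probability
$1-O(\sqrt\eta)$, some choice of one candidate per class makes fewer than
$\epsilon_cN$ errors. We try all choices, apply (III) to each, and check
the result against the formula.

The running time is whp a fixed polynomial in $N$ times a factor
depending on $\eta$. Run the procedure for $\eta=1/2,1/3,\dots$ until $N$
times that polynomial has been spent. Every fixed $\eta$ is completed for
large $N$, so the success probability tends to one. This proves (II)(a),
given (III).

We now prove (III). The procedure is of the kind used in
Refs.~\cite{AK,Fl}. Given an assignment $y$, it has three stages:\\
(\textit{i}) Repeatedly erase any variable that provides the only true
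literal, under $y$, of fewer than two clauses without erased variables.\\
(\textit{ii}) Apply unit-clause propagation to the remaining partial
assignment.\\
(\textit{iii}) Join two unassigned variables if they share a clause, and
solve each connected component by exhaustive search. Give up if a
component has more than $\ln N$ variables.

Let $\Delta$ be the set where $y\ne x$. For a set $S$ and $v\in S$, say
that a clause \emph{holds} $v$ if $v$ provides its only true literal
under $x$ and its other two variables lie outside $S$. For a fixed $S$
with $|S|\le\lceil N/20\rceil$, the numbers of clauses holding its
members are independent Poisson variables. Their mean is at least
$0.9\lambda\ge8.1$. The three union bounds below do not involve $y$, so
their conclusions apply to all $y$ at once.

First, fewer than $N/20$ variables are erased. Otherwise stop when the
union $S$ of $\Delta$ and the erased set reaches the size
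$n=\lceil N/20\rceil$. Each member of $S\setminus\Delta$ is held by at
most one clause, since two such clauses would have prevented its erasure.
This has probability at most $9.1e^{-8.1}<0.003$ for each member. As
$\alpha\ge\lambda\ge9$, there are at least $0.98n$ such members. The
union bound over $S$ and $\Delta\subseteq S$ is at most
$(40e\times0.003^{0.98})^n<2^{-n}$.

Second, all errors are erased. Suppose that a set $\Delta'$ of
$n\le\epsilon_cN$ errors survives, with $n\ge1$. Each member provides the
only true literal, under $y$, of two clauses without erased variables.
Under $x$ this literal is false. Another literal of the clause must then
be true under $x$, and its variable belongs to $\Delta'$. We obtain $2n$
distinct clauses, each containing two variables of $\Delta'$ whose
literals have opposite values under $x$. At most two of the three pairs
in a clause are opposite, so the number of such clauses is Poisson with
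mean at most $2\alpha n^2/N$. The union bound is
\[
\sum_{1\le n\le\epsilon_cN}\Bigl(\frac{eN}n\Bigr)^n
\Bigl(\frac{e\alpha n}N\Bigr)^{2n}
=\sum_{1\le n\le\epsilon_cN}\Bigl(\frac{e^3\alpha^2n}N\Bigr)^n .
\]
It tends to zero because $e^3<21$. Thus stage (\textit{i}) leaves a
partial assignment agreeing with $x$, and stage (\textit{ii}) preserves
this agreement.

Third, the components are small. Let $S$ be a component of size
$n\le N/20$. No member of $S$ is held by a clause, since propagation
would have assigned it. This has probability at most $e^{-0.9\lambda n}$,
independently of the clauses with two or more variables in $S$.

A connected set can be explored from a root through distinct clauses,
each of which brings in one or two new members. From a given variable,
the expected numbers of such extensions are at most $6\alpha$ and
$3\alpha$. The expected number of spanning structures with $n$ variables
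and a given root is therefore at most the coefficient of $z^n$ in the
solution of
\[
T=z\exp(6\alpha T+3\alpha T^2).
\]
Lagrange inversion, estimated at $T=1/(6\alpha)$, bounds this coefficient
by $(17\alpha)^n$. Since $\alpha\le7\lambda/3$ and $\lambda\ge9$, we have
$17\alpha e^{-0.9\lambda}<1/8$. A component of size above $\ln N$ thus
occurs with probability at most $N\sum_{n>\ln N}8^{-n}=o(1)$.

Each clause meets at most one component, and $x$ supplies a satisfying
choice on every component. Stage (\textit{iii}) therefore succeeds in
polynomial time. This proves (III).

Finally we prove (II)(b), by the method reviewed in Ref.~\cite{KWB}. The
best value of $C^2$ for degree $D$ is the squared norm of the likelihood
ratio projected onto polynomials of degree at most $D$. Given $x$, the
clause multiplicities are independent Poisson variables. Expanding in
Charlier polynomials gives this squared norm as
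\begin{equation}
\E\sum_{d\le D}\frac{U^d}{d!},\qquad
U=\alpha N\bigl\langle3\rho^2z_iz_j+\theta^2z_iz_jz_k\bigr\rangle .
\label{eq:ld}
\end{equation}
Here $z_i=x_ix_i'$ for two independent hidden assignments, and the
brackets average over distinct $i,j,k$. With $m=N^{-1}\sum_iz_i$, we have
\[
|U|\le N\bigl(\tfrac12\Gamma m^2+\alpha|m|^3\bigr)+O(1),\qquad
|U|\le2\alpha N .
\]
Choose $m_0>0$ such that $\Gamma'=\Gamma+2\alpha m_0<1$. The event
$|m|\le m_0$ contributes to (\ref{eq:ld}) at most a constant times
$\E e^{\Gamma'Nm^2/2}\le(1-\Gamma')^{-1/2}$. Its complement contributes
at most $2e^{-m_0^2N/2}(2e\alpha N/D)^D$. This tends to zero for
$D=\lfloor cN\rfloor$ with $c$ small, which proves (II)(b).

The table collects the results. The column P gives the range where a
solution is found in polynomial time. The last column gives the range and
the type of the matching lower bound.

\begin{center}
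\footnotesize
\begin{tabular}{||l|l|l|l||}\hline\hline
Generator & Density & P & Lower bound\\ \hline\hline
$h=0$, $p_0\ge\frac16$ & any & $\Gamma>1$ & $\Gamma<1$, degree $cN$\\
\hline
$h=0$, any $p_0$ & $\alpha\ge40$ & $\Gamma>1$ &
$\Gamma<1$, degree $cN$\\ \hline
any $h$, $p_2\ge\frac17$ & $\alpha\ge\alpha_0(\delta)$ &
$\Gamma\ge1+\delta$ & $\Gamma\le1-\delta$, local\\ \hline\hline
\end{tabular}
\end{center}

The lower bounds concern restricted classes of algorithms, and they do
not prove hardness against all polynomial-time solvers. Indeed, they also
hold at $h=0$, $p_0=1/4$, where Gaussian elimination finds a
solution~\cite{BHLRWZ}. For $h\ne0$ we have a lower bound only for local
algorithms. We have not proved solvability for $p_0<1/6$ with
$\alpha<40$, nor treated the point $\Gamma=1$.

To conclude, a zero-field generator with $1/6\le p_0<1/4$ gives its
solution away as soon as $\alpha$ exceeds $3/[2(1-4p_0)^2]$. At large
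density, the generators with $p_2\ge1/7$ that escape our algorithms lie
in a narrow region around the parity model $h=0$, $p_0=1/4$. This region
has width of order $\alpha^{-1/2}$ in the pair correlation, but only of
order $\alpha^{-1}$ in the bias of a literal.

\begin{thebibliography}{99}
\bibitem{BHLRWZ} W. Barthel, A.K. Hartmann, M. Leone,
F. Ricci-Tersenghi, M. Weigt and R. Zecchina, Phys. Rev. Lett.
\textbf{88}, 188701 (2002).
\bibitem{note1} Ref.~\cite{BHLRWZ} fixes the number of clauses and draws
the three indices independently. All our statements refer to the Poisson
version with distinct indices.
\bibitem{Fl} A. Flaxman, \emph{A spectral technique for random
satisfiable 3CNF formulas}, Proc. SODA (2003).
\bibitem{AK} N. Alon and N. Kahale, SIAM J. Comput. \textbf{26}, 1733
(1997).
\bibitem{FMV} U. Feige, E. Mossel and D. Vilenchik, arXiv:0812.0147.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala, arXiv:1311.4821.
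\bibitem{KMZ} F. Krzakala, M. M\'ezard and L. Zdeborov\'a,
arXiv:1203.5521.
\bibitem{RSZ} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a,
Phys. Rev. E \textbf{99}, 042109 (2019).
\bibitem{LMR} S. Liu, S. Mohanty and P. Raghavendra, \emph{On
statistical inference when fixed points of belief propagation are
unstable}, Proc. FOCS (2021).
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L.J. Schulman, Ann.
Appl. Probab. \textbf{10}, 410 (2000).
\bibitem{Ma} L. Massouli\'e, \emph{Community detection thresholds and
the weak Ramanujan property}, Proc. STOC (2014).
\bibitem{HS} S.B. Hopkins and D. Steurer, \emph{Efficient Bayesian
estimation from few samples: community detection and related problems},
Proc. FOCS (2017).
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, Ann. Appl. Probab.
\textbf{26}, 2211 (2016).
\bibitem{KWB} D. Kunisky, A.S. Wein and A.S. Bandeira, arXiv:1907.11636.
\end{thebibliography}

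\end{document}
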